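# SPEEDUP LIMITS FOR HALTING AND REPLANNING ON SYMMETRIC TASKS WITH INDEPENDENT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated halting accelerates video question answering by stopping along a planned path of frames while limiting disagreement with a reference answer. We ask how much any such method can gain over one call on all frames, when cost is the number of frames scored. We study tasks with at most $n$ independent frames, a uniformly distributed reference answer, and a transitive symmetry of the frame positions. If each call rescores its whole prefix, halting at fixed checkpoints of a fixed path gains only a factor $1+O(\alpha)$ at small risk $\alpha$. If the path may be planned $R$ times, the largest speedup over these tasks is

$$\Theta\big((\log n/\log\log n)^{R-1}\big)$$

for fixed $R$, a fixed number of candidates, and any fixed risk below that of guessing. This limit allows unlimited stopping checks and free reuse of computation. A shift-invariant task attains it with $R$ calls and no errors. The main tool is a form of Shearer's inequality for adaptively chosen coordinates.

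## 1 INTRODUCTION

A video question answering system can save computation by choosing where to look and by deciding when to stop. Stability-Based Halting (SBH; Anonymous, 2027) concentrates on the second decision. It reads a coarse index, fixes an observation path, and scores growing prefixes until a calibrated bound indicates agreement with an expanded reference view.

Each SBH call scores its prefix from scratch, so an early stop must pay for all the calls before it. The SBH paper gives a sufficient condition for beating a single full-budget call and measures speedups of 1.34–1.40×. It leaves open the joint optimization of acquisition and stopping. How much more could a better stopping rule gain, and how much could be gained by revising the path?

Without assumptions, one frame may suffice: all frames could be identical, or the decisive frame could be known in advance. We remove these two sources of savings by taking frames to be independent and positions to be symmetric. We then count *plans*, the occasions on which a procedure chooses an order for its unread frames. SBH makes two plans, one for its index and one for its ranked path. Our bounds concern this model and do not constrain latency on real benchmarks.

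We obtain three results:

- **Halting along a fixed path gains little.** With rescoring and fixed checkpoints, no rule beats a single call at zero risk. We give explicit bounds at positive risk (Theorem 1).
- **Each further plan is worth a factor of order $\log n/\log\log n$.** For every fixed number of plans, we prove a cost lower bound for all procedures and construct a task that matches it up to a constant (Theorem 2).
- **Shearer's inequality survives adaptivity.** Suppose an $R$-round reader sees each coordinate with probability at most $p$ on every input in the support of a law. It then captures at most a fraction $18Rp$ of that law's relative entropy from a product law, however many coordinates it reads (Theorem 3).

## 2 RELATED WORK

**Calibrated early stopping.** Schuster et al. (2021; 2022) calibrate early exits against the full computation. Wang et al. (2026) and Dong et al. (2026) study risk-controlled stopping of reasoning models. The efficiency theorem for SBH compares its cost with a reference-informed stopping time on the same path. Our bounds cover every predictor and calibration method, because procedures may know the data distribution exactly.

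**Revealment and limited adaptivity.** An algorithm's revealment is the largest probability with which it reads any one input (Schramm & Steif, 2010). The closest result to Theorem 2 is by Benjamini et al. (2005). With unrestricted adaptivity, they show that the least revealment of a balanced Boolean function is $n^{-1/2}$ up to logarithmic factors. Agarwal et al. (2019) and Hellerstein et al. (2022) compare policies of limited adaptivity with the best adaptive policy on a given instance. We determine the order of the least revealment for each fixed number of rounds, over arbitrary finite product spaces. We know of no earlier determination of this order.

**Information in subsets of coordinates.** Shearer's inequality (Chung et al., 1986) concerns subsets chosen independently of the input. Gavinsky et al. (2015) turn it into a tail bound by conditioning on the tail event, and we reuse that step. Beck et al. (2012) prove concentration for collections of decision trees. The idea of passing from average query probabilities to query probabilities on typical inputs appears in their work. Their bounds depend on the number of queries per tree, which can be nearly $n$ here. Theorem 3 depends only on the number of rounds.

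**Repeated scoring and screening.** Aupy et al. (2019) study jobs that restart after each insufficient reservation, and find one reservation optimal for uniform running times. Theorem 1 is an analogue for arbitrary answer functions, based on a classical variance inequality (Efron & Stein, 1981; Madiman & Barron, 2007). Our construction iterates the tribes function of Ben-Or & Linial (1985). It screens before reading in detail, as in distilled sensing (Haupt et al., 2011).

## 3 PRELIMINARY STUDY

Can selective observation help when frames are independent and no position is special? Divide the frames into $\lceil L^L\log 2\rceil$ groups of size $L$. Flag each frame independently, and ask whether some group is entirely flagged. A flag probability of at most $1/L$ makes the two answers equally likely.

**A second plan saves computation.** Read one frame from each group, then complete the groups whose first frame is flagged. This determines the answer. Even with rescoring, the expected cost is at most $3/L$ of a full call. With $n$ frames in total, $L\sim\log n/\log\log n$.

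**Halting alone does not.** On the same task, Theorem 1 shows that an error-free rule with a fixed path and fixed checkpoints costs at least one full call. The saving comes from using the first observations to select the next ones. We now determine how far this effect can be compounded.

## 4 METHOD

### 4.1 OVERVIEW

We first bound the uncertainty that a call on a fixed path can remove. For several plans, we track the probability that a frame is read *given the whole video*. An accurate procedure must often bring this probability up to a constant for some frame. We show that each plan can raise its typical ceiling by a factor of order at most $\log n/\log\log n$.

### 4.2 TASKS, PLANS, AND COSTS

A **task** is a joint law of independent, finite-valued frames $X=(X_1,\ldots,X_N)$ and a reference answer $Y$ that is uniform on $M\ge2$ candidates. The answer need not be a function of $X$, so it may use an expanded view unavailable online. A task is **symmetric** if its law is invariant under a transitive group of permutations of the frames. Cyclic time shifts are one example.

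A **procedure** knows the task and may use independent randomness. A **plan** is an ordering of the unread frames, chosen using everything seen so far. A **call** adds the next one or more frames of the current plan to the evidence set and reveals their full content. After a call, the procedure may answer, call again, or make a new plan. It may also answer without any call.

Let $E_1\subset\cdots\subset E_\tau$ be the evidence sets, with $E_0=\varnothing$, and let $\widehat Y$ be the answer. Define

$$C=\frac1N\,\mathbb E\sum_{j=1}^{\tau}|E_j|,\qquad C_{\rm read}=\frac1N\,\mathbb E|E_\tau|\le C. \tag{1}$$

The cost $C$ charges for rescoring, while $C_{\rm read}$ allows free reuse. One full call costs $1$, so the speedup is $1/C$. A procedure has **risk at most $\alpha$** if

$$\Pr\big(|E_\tau|<N,\ \widehat Y\ne Y\big)\le\alpha. \tag{2}$$

As in SBH, endpoint answers are exempt. A guarantee over all questions of a video implies (2) for each question.

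Throughout, logarithms are natural, $\alpha\ge0$, and

$$\Delta=1-\frac1M-\alpha>0,\qquad \ell_n=\frac{\log n}{\log\log n}.$$

The condition $\Delta>0$ excludes blind guessing.

### 4.3 HALTING ALONG ONE PATH

**Theorem 1 (The cost of repeated scoring).** *Let $v=(1-\alpha M/(M-1))^2$, and consider a procedure with risk at most $\alpha$.*

*(a) Suppose each call adds a fresh, uniformly random subset of the unread frames, whose size may be chosen adaptively. Then $C\ge v$ on every task.*

*(b) Suppose the sets $E_1\subset\cdots\subset E_T$ are fixed in advance, and the procedure scores them in order until it stops. Then $C\ge v^2$ on every symmetric task.*

**Proof sketch.** A random fraction $t$ of independent frames explains at most a fraction $t$ of the answer's variance. Risk $\alpha$ requires explaining a fraction $v$. Appendix A.1 compares these amounts with the cost of each call.

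Guessing with probability $\alpha M/(M-1)$ and otherwise making one full call costs $\sqrt v$. Both bounds are therefore exact at zero risk, and the best saving has order $\alpha$ at small risk. For $M=4$ and $\alpha=0.1$, guessing gives a speedup of about 1.15. The limits in (a) and (b) are about 1.33 and 1.77.

### 4.4 THE VALUE OF REPLANNING

**Theorem 2 (Optimal speedup with $R$ plans).**

*(a) Let $R\ge1$ and $n\ge\max\{16,8/\Delta\}$. On a symmetric task with at most $n$ frames, every procedure with at most $R$ plans and risk at most $\alpha$ satisfies*

$$\frac1C\le\frac1{C_{\rm read}}\le\frac{288R^2\log(8M/\Delta)}{\Delta^3}\,(108R\,\ell_n)^{R-1}. \tag{3}$$

*(b) Let $R\ge2$ and $n\ge\max\{16,(2\log M)^3\}$, and suppose $L=\lfloor\ell_n/(3R^2)\rfloor\ge2$. Some task with at most $n$ frames is invariant under cyclic shifts and admits an error-free procedure with at most $R$ plans, at most $R$ calls, and*

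$$\frac1C\ge\frac{L^{R-1}}{2R}. \tag{4}$$

*Consequently, for fixed $R$, $M$, and $\alpha$, the largest speedup over symmetric tasks with at most $n$ frames is $\Theta(\ell_n^{R-1})$ under either cost in (1).*

**Proof sketch.** For (a), read a sufficiently long prefix of each plan in one batch. This removes all stopping checks at a bounded cost in accuracy and reading. Symmetry spreads the reading evenly, and Proposition 1 below applies. For (b), stack the example of Section 3, keeping every intermediate event rare. Each layer saves a factor $L$ and needs only one further call. Appendices A.4 and A.5 give the proofs.

### 4.5 AN ADAPTIVE SHEARER INEQUALITY

An **$R$-round reader** has a seed $U$ independent of the data and reads sets $\varnothing=S_0\subseteq S_1\subseteq\cdots\subseteq S_R$. Its transcript is $Z_j=(U,S_j,X_{S_j})$, and $S_{j+1}$ is a function of $Z_j$. The **exposure** of coordinate $i$ on input $x$ is

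$$w_{j,i}(x)=\Pr_U\big(i\in S_j(U,x)\big).$$

For an input law $\nu$, let $\nu^Z$ be the law of $Z_R$.

**Theorem 3 (Adaptive Shearer inequality).** *Let $\mu$ be a product law on a finite product space, and let $\nu\ll\mu$. If $w_{R,i}(x)\le p$ for every $i$ and every $x$ in the support of $\nu$, then*

$$\mathrm{KL}(\nu^Z\|\mu^Z)\le18Rp\,\mathrm{KL}(\nu\|\mu). \tag{5}$$

**Proof sketch.** Split the log-likelihood ratio along a fixed coordinate order. An adaptive reader can select unusually large terms only if its observations have changed their conditional laws. An exact identity bounds that change by the terms it has already collected. The resulting recursion grows by a factor $1+1/R$ per round. Appendix A.2 gives the proof.

The exposure condition is required only on the support of $\nu$. This lets us apply (5) repeatedly while discarding exceptional videos.

**Proposition 1 (Revealment with few rounds).** *Consider any task, symmetric or not, and let $n\ge\max\{16,8/\Delta,N,R\}$. Suppose an $R$-round reader outputs $\widehat Y$, a function of $Z_R$, with $\Pr(\widehat Y=Y)\ge1/M+\Delta/2$. Then*

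$$\max_i\Pr(i\in S_R)\ge\frac{\Delta^2}{144R\log(8M/\Delta)}\,(108R\,\ell_n)^{-(R-1)}. \tag{6}$$

Appendix A.3 gives the proof. Running the procedure of Theorem 2(b) after a random cyclic shift shows that (6) has the best possible order for fixed $R$, $M$, and $\alpha$.

## 5 CONSEQUENCES

### 5.1 Q1: CAN A BETTER STOPPING RULE REPLACE A NEW PLAN?

Fix $R\ge2$ and take the task of Theorem 2(b). By part (a), every procedure with $R-1$ plans and risk at most $\alpha$ costs $\Omega(\ell_n)$ times as much as the error-free $R$-call procedure. This holds even if it checks after every frame and reuses all computation.

An index followed by one ranked path has $R=2$. Its speedup on symmetric tasks is thus $O(\ell_n)$, whereas eight replanned calls can attain order $\ell_n^7$. Charging index frames a fixed positive fraction of the usual price changes only the constant. So does exempting answers at a budget that is a fixed positive fraction of the frames (Appendix A.4).

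**Takeaway (Q1).** In this model, the number of plans sets the order of the attainable speedup. The stopping rule, the risk level, and caching affect its constant.

### 5.2 Q2: HOW MANY PLANS DOES A POLYNOMIAL SPEEDUP NEED?

Fix $M$ and $\alpha$. For $R\le\log n$, the logarithm of the bound in (3) is $O(R\log\log n)$. A speedup of $n^\varepsilon$, for fixed $\varepsilon>0$, therefore requires $\Omega(\log n/\log\log n)$ plans. By Proposition 1, the revealment achieved by Benjamini et al. (2005) requires that many rounds as well.

**Takeaway (Q2).** A bounded number of plans gives only polylogarithmic savings on symmetric tasks.

### 5.3 Q3: WHAT CHANGES WHEN FRAMES ARE DEPENDENT?

Suppose each of $N$ frames is a function of at most $k$ out of $N$ independent latent variables, and that these variables and $Y$ form a symmetric task. Reading a frame can be simulated by reading its latent variables. This preserves the number of plans and multiplies $C_{\rm read}$ by at most $k$. Hence (3) holds with an extra factor $k$. Some restriction is necessary, since $N$ identical frames permit a speedup of $N$.

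**Takeaway (Q3).** Short-range dependence of this form leaves the order unchanged.

## 6 CONCLUSION

For symmetric tasks with independent frames and balanced answers, halting at fixed checkpoints with rescoring saves only a fraction $O(\alpha)$ of one full call. For a fixed number of plans, each further plan multiplies the best attainable speedup by order $\log n/\log\log n$. The construction is asymptotic and needs very long videos. The optimal dependence on a growing $R$ remains open, as does whether the factor $R$ in Theorem 3 is necessary.

## REFERENCES

A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.

Anonymous. Calibrated answer-stability halting for active long-video understanding. Submitted to *ICLR*, 2027.

G. Aupy, A. Gainaru, V. Honoré, P. Raghavan, Y. Robert, and H. Sun. Reservation strategies for stochastic jobs. *IPDPS*, 2019.

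C. Beck, R. Impagliazzo, and S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.

Z. Dong, F. Qin, and M. Shah. When does learning to stop help? Configuring risk-controlled early exit for reasoning-model services. arXiv:2606.30852, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

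J. Haupt, R. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, 2011.

L. Hellerstein, D. Kletenik, N. Liu, and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. *WAOA*, 2022.

M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53, 2007.

O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171, 2010.

T. Schuster, A. Fisch, T. Jaakkola, and R. Barzilay. Consistent accelerated inference via confident adaptive transformers. *EMNLP*, 2021.

T. Schuster et al. Confident adaptive language modeling. *NeurIPS*, 2022.

X. Wang et al. Conformal thinking: Risk control for reasoning on a compute budget. arXiv:2602.03814, 2026.

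## APPENDIX A: PROOFS

### A.1 Proof of Theorem 1

**A variance inequality.** Let $F$ be a vector-valued function of independent variables. Let $S$ be an independent random set with $\Pr(i\in S)\le p$ for all $i$. Then

$$\mathbb E\big\|\mathbb E[F\mid S,X_S]-\mathbb EF\big\|^2\le p\,\mathbb E\|F-\mathbb EF\|^2. \tag{7}$$

Indeed, write $F=\sum_JF_J$ for the orthogonal Hoeffding decomposition. The left side is $\sum_{J\ne\varnothing}\Pr(J\subseteq S)\,\mathbb E\|F_J\|^2$, and each probability is at most $p$.

**Remaining uncertainty.** Reveal $Y$ whenever all frames have been read, and let the procedure return it. This leaves the cost unchanged and makes the total error probability at most $\alpha$. Let $\mathcal F_j$ be the information after call $j$, including the seed. Let $P_j$ be the conditional probability vector of $Y$, and put

$$Q_j=\frac M{M-1}\big(1-\|P_j\|^2\big)\in[0,1].$$

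Since $P_j$ is a martingale, $Q_j$ is a supermartingale with $Q_0=1$.

Let $r$ be the conditional error probability at stopping. Then $\|P_\tau\|^2\ge(1-r)^2+r^2/(M-1)$, which rearranges to $1-Q_\tau\ge(1-rM/(M-1))^2$. Jensen's inequality gives

$$\mathbb EQ_\tau\le1-v. \tag{8}$$

Below, $F(X)$ denotes the probability vector of $Y$ given all frames. Its conditional variance given $\mathcal F_j$ is at most $1-\|P_j\|^2$.

**Part (a).** Suppose call $j$ increases the observed fraction from $t$ to $u<1$. Given $\mathcal F_{j-1}$, the unread frames are independent, and each is selected with probability $(u-t)/(1-t)$. By (7),

$$Q_{j-1}-\mathbb E[Q_j\mid\mathcal F_{j-1}]\le\frac{u-t}{1-t}\,Q_{j-1}\le u.$$

For $u=1$, the left side is also at most $u$. The call costs $u$. Summing over executed calls and using (8) gives $C\ge1-\mathbb EQ_\tau\ge v$.

**Part (b).** Define $\mathcal F_j$ along the entire fixed path, and put $t_j=|E_j|/N$. A uniformly random group translate of $E_j$ contains each frame with probability $t_j$. All translates explain the same variance, by symmetry. Thus (7) gives $\mathbb EQ_j\ge1-t_j$ when $t_j<1$, and this is trivial when $t_j=1$.

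For $1\le j\le T+1$, optional stopping yields

$$1-t_{j-1}\le\mathbb EQ_{j-1}\le\mathbb EQ_{\min\{\tau,j-1\}}\le\mathbb EQ_\tau+\Pr(\tau\ge j).$$

Hence $\Pr(\tau\ge j)\ge v-t_{j-1}$. Taking $j=T+1$ shows that $t_T\ge v$. With $s_j=\min\{t_j,v\}$,

$$C=\sum_{j=1}^Tt_j\Pr(\tau\ge j)\ge\sum_{j=1}^Ts_j(v-s_{j-1})\ge v\sum_{j=1}^T(s_j-s_{j-1})=v^2.\qquad\square$$

### A.2 Proof of Theorem 3

There are finitely many deterministic readers, so we may take $U$ to be finite-valued. Unsubscripted expectations in this proof use $X\sim\nu$.

Let $\nu_i^j$ be the conditional law of $X_i$ given $(Z_j,X_{<i})$. Since $U$ is independent of $X$, the law $\nu_i^0$ depends only on $X_{<i}$. Define

$$y_i=\log\frac{\nu_i^0(X_i)}{\mu_i(X_i)},\qquad \kappa_i=\mathrm{KL}(\nu_i^0\|\mu_i),\qquad D=\mathrm{KL}(\nu\|\mu)=\sum_i\mathbb E\kappa_i.$$

**Step 1: an identity.** Fix the seed and an input $x$. Every input agreeing with $x$ on $S_j$ produces the same first $j$ rounds, by induction on the rounds. The transcript therefore specifies exactly the event $\{X_{S_j}=x_{S_j}\}$. Factor $\nu(x)/\mu(x)$ once in index order, and once with $S_j$ first:

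$$\sum_iy_i=\log\frac{\nu(X_{S_j}=x_{S_j})}{\mu(X_{S_j}=x_{S_j})}+\sum_{i\notin S_j}\log\frac{\nu_i^j(x_i)}{\mu_i(x_i)}.$$

Subtract $\sum_{i\notin S_j}y_i$ and take expectations. Both $\nu_i^0$ and the event $\{i\notin S_j\}$ are determined by $(Z_j,X_{<i})$. We obtain

$$G_j:=\mathbb E\sum_{i\in S_j}y_i=I_j+H_j,\qquad H_j:=\mathbb E\sum_{i\notin S_j}\mathrm{KL}(\nu_i^j\|\nu_i^0), \tag{9}$$

where $I_j$ is the relative entropy between the laws of $Z_j$ under $\nu$ and $\mu$. Both $I_j$ and $H_j$ are nonnegative, so each is at most $G_j$.

**Step 2: scalar bounds.** Let $\phi(y)=e^{-y}-1+y\ge0$. Since $\mathbb E_{\nu_i^0}e^{-y_i}\le1$,

$$\mathbb E_{\nu_i^0}\phi(y_i)\le\kappa_i. \tag{10}$$

The ratio $\phi(y)/y^2=\int_0^1(1-s)e^{-sy}\,ds$ is decreasing and equals $1/e$ at $y=1$. Thus $y^2\le e\phi(y)$ for $y\le1$. Convexity and $\phi(0)=0$ give $y\le e\phi(y)$ for $y\ge1$. Also, $\phi$ increases on $[0,\infty)$, and $(y-1/R)_+\le Ry^2/4$. Together, these facts give, for all real $y$,

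$$\big(\min\{y,1/R\}\big)^2\le e\phi(y),\qquad (y-1/R)_+\le eR\,\phi(y). \tag{11}$$

**Step 3: one round.** Put $\psi_i=\min\{y_i,1/R\}$, and condition on $(Z_j,X_{<i})$. We use the variational inequality $\mathbb E_af\le\mathrm{KL}(a\|b)+\log\mathbb E_be^f$, together with $e^z\le1+z+z^2$ for $z\le1$:

$$\begin{aligned}
\mathbb E_{\nu_i^j}\psi_i
&\le\frac1R\mathrm{KL}(\nu_i^j\|\nu_i^0)+\frac1R\log\mathbb E_{\nu_i^0}e^{R\psi_i}\\
&\le\frac1R\mathrm{KL}(\nu_i^j\|\nu_i^0)+\mathbb E_{\nu_i^0}\psi_i+R\,\mathbb E_{\nu_i^0}\psi_i^2\\
&\le\frac1R\mathrm{KL}(\nu_i^j\|\nu_i^0)+(1+eR)\kappa_i.
\end{aligned} \tag{12}$$

The last line uses $\psi_i\le y_i$, (10), and (11). Define

$$b_i(X)=(1+eR)\kappa_i+eR\,\phi(y_i).$$

This function is nonnegative and does not depend on the seed. By (10), $\sum_i\mathbb Eb_i\le(1+2eR)D$.

The event $\{i\in S_{j+1}\setminus S_j\}$ is determined by $Z_j$. Multiply (12) by its indicator, take expectations, and sum over $i$. Bound the remainder $y_i-\psi_i=(y_i-1/R)_+$ pointwise by (11). This gives

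$$G_{j+1}-G_j\le\frac{H_j}R+\mathbb E\sum_{i\in S_{j+1}\setminus S_j}b_i(X). \tag{13}$$

**Step 4: iteration.** Use $H_j\le G_j$, $G_0=0$, and $(1+1/R)^R\le e$ in (13):

$$I_R\le G_R\le e\,\mathbb E\sum_{i\in S_R}b_i(X)=e\sum_i\mathbb E\big[w_{R,i}(X)b_i(X)\big]\le e(1+2eR)\,pD\le18RpD.\qquad\square$$

### A.3 Proof of Proposition 1

Let $\mu$ be the law of the frames, and let $\mathrm{kl}$ denote binary relative entropy.

**Lemma 1 (Adaptive tail bound).** *Let $A$ be an event determined by $Z_j$, where $j\ge1$, and suppose $\Pr(A)\le a\le t\le1$. Put $g(x)=\Pr(A\mid X=x)$. For $p>0$,*

$$\mu\Big(\max_iw_{j,i}\le p,\ g\ge t\Big)\le\exp\Big(-\frac{\mathrm{kl}(t\|a)}{18jp}\Big).$$

*Proof.* Let $B$ be the event on the left, and assume $\mu(B)>0$. Take $\nu=\mu(\cdot\mid B)$, so that $\mathrm{KL}(\nu\|\mu)=\log(1/\mu(B))$. Under $\nu$, the event $A$ has probability at least $t$. Data processing and Theorem 3, applied to the first $j$ rounds, give $\mathrm{kl}(t\|a)\le18jp\log(1/\mu(B))$. □

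**Exposure grows slowly.** Let $\delta=\max_i\Pr(i\in S_R)$. It is positive, since the reader beats guessing. Define

$$\Lambda=108R\,\ell_n,\qquad p_j=\delta\Lambda^{j-1},\qquad \Omega_j=\{x:\max_iw_{j,i}(x)\le p_j\}.$$

The first set read does not depend on the input, so $\mu(\Omega_1)=1$.

Fix $1\le j<R$. If $p_{j+1}>1$, then $\Omega_{j+1}$ is the whole space. Otherwise, apply Lemma 1 to each event $\{i\in S_{j+1}\}$, with $a=\delta$, $t=p_{j+1}$, and $p=p_j$. Here $g=w_{j+1,i}$. Since $\mathrm{kl}(t\|a)\ge t\log(t/(ea))$ and $\Lambda/e\ge\ell_n\ge\sqrt{\log n}$,

$$\frac{\mathrm{kl}(p_{j+1}\|\delta)}{18jp_j}\ge\frac{\Lambda\log(\Lambda/e)}{18R}\ge3\log n.$$

A union bound over the frames gives $\mu(\Omega_j\setminus\Omega_{j+1})\le n^{-2}$. Summing over $j$ and using $R\le n$ yields

$$\mu(\Omega_R^c)\le1/n\le\Delta/8. \tag{14}$$

**Accuracy requires large exposure.** For each candidate $c$, let $g_c(x)=\Pr(\widehat Y=c\mid X=x)$ and $a_c=\mathbb Eg_c(X)$. Lemma 1 and Pinsker's inequality give

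$$\mu\big(\Omega_R\cap\{g_c\ge a_c+\Delta/4\}\big)\le\exp\Big(-\frac{\Delta^2}{144Rp_R}\Big).$$

The seed is independent of $(X,Y)$, so $\Pr(\widehat Y=Y)=\mathbb Eg_Y(X)$. Since $Y$ is uniform, $\mathbb Ea_Y=1/M$. Combining these facts with (14),

$$\frac1M+\frac\Delta2\le\frac1M+\frac\Delta4+\frac\Delta8+M\exp\Big(-\frac{\Delta^2}{144Rp_R}\Big).$$

Thus $p_R\ge\Delta^2/(144R\log(8M/\Delta))$. Substituting $p_R=\delta\Lambda^{R-1}$ proves (6). □

### A.4 Proof of Theorem 2(a)

At most $N$ plans can lead to a call, and (3) increases with $R$. We may therefore assume $R\le n$. Put $c=C_{\rm read}$. If $c\ge\Delta/2$, then (3) is immediate. Otherwise, let $s=\lfloor2cN/\Delta\rfloor<N$.

**Removing the stopping checks.** Simulate the procedure with an $R$-round reader. Whenever the procedure makes a plan, read its first $s$ frames in one round, or all of them if fewer remain. Abort with an arbitrary answer if the procedure requests more than $s$ distinct frames in total. Until then, the reader already holds every requested frame.

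Markov's inequality bounds the abort probability by $cN/(s+1)\le\Delta/2$. A run that does not abort stops before reading all frames, so its errors count in (2). The reader is therefore correct with probability at least

$$1-\alpha-\Delta/2=1/M+\Delta/2.$$

It reads at most $Rs$ frames.

**Spreading the reads.** Apply an independent, uniformly random symmetry $\sigma$ to the frames before running the reader. The permuted frames and $Y$ have the original joint law and are independent of $\sigma$. Accuracy is unchanged. By transitivity, each original frame is read with probability at most $Rs/N\le2Rc/\Delta$. Proposition 1 now gives

$$\frac{2Rc}\Delta\ge\frac{\Delta^2}{144R\log(8M/\Delta)}\,(108R\,\ell_n)^{-(R-1)},$$

which is (3). □

Suppose instead that answers are exempt once $\beta N$ frames have been read, where $0<\beta\le1$. If $c<\beta\Delta/2$, then $s<\beta N$ and the same proof applies. Otherwise, $1/c\le2/(\beta\Delta)$.

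### A.5 Proof of Theorem 2(b)

**The formula.** Put $q=L^{-R}$, and initially flag each frame independently with probability $q$. A level-0 node is a frame, and it is true when flagged.

For $1\le j\le R-1$, a level-$j$ node has $m_j$ disjoint groups, each consisting of $L$ disjoint level-$(j-1)$ nodes. A group is true if all its members are true. A node is true if some group is true. The root has level $R-1$. The probabilities of being true satisfy

$$q_0=q,\qquad q_j=1-(1-q_{j-1}^L)^{m_j}.$$

Choose

$$m_j=\lfloor q/q_{j-1}^L\rfloor\quad(1\le j\le R-2),\qquad m_{R-1}=\lceil(\log M)/q_{R-2}^L\rceil.$$

By induction, $q/4\le q_j\le q$ for $j\le R-2$. Indeed, $m_jq_{j-1}^L\in[q/2,q]$, so $q_j\le q$ and $q_j\ge1-e^{-q/2}\ge q/4$. The root is false with probability at most $e^{-\log M}=1/M$.

**The number of frames.** We have $m_j\le(4/q)^L$ below the root and $m_{R-1}\le2(\log M)(4/q)^L$. Since $N=\prod_jLm_j$ and $L\ge2$,

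$$\begin{aligned}
\log N&\le\log(2\log M)+(R-1)(\log L+L\log4+RL\log L)\\
&\le\log(2\log M)+2R^2L\log L\\
&\le\tfrac13\log n+\tfrac23\log n.
\end{aligned}$$

The last line uses $L\le\ell_n/(3R^2)$ and $\log L\le\log\log n$. Thus $N\le n$.

**A uniform answer.** Keep the formula fixed, and lower the flag probability continuously until the root is false with probability exactly $1/M$. By monotonicity, every lower-level node is still true with probability at most $q$.

Give each frame an additional independent uniform symbol in $\{0,\ldots,M-2\}$. If the root is false, set $Y=M$. Otherwise, sum the symbols of all frames in the root's true groups, reduce modulo $M-1$, and add one. Given any flags that make the root true, this value is uniform on $\{1,\ldots,M-1\}$. Hence $Y$ is uniform on $M$ candidates.

**Shift invariance.** View nodes and groups as the vertices of one tree. Number its leaves by mixed-radix expansion, with the choice at the root as the least significant digit. The leaf sets of the vertices at a given depth are then the residue classes modulo a divisor of $N$. The shift $i\mapsto i+1\pmod N$ permutes these classes at every depth. It is therefore an automorphism of the tree and preserves $Y$. The frames are identically distributed, so the task is shift-invariant.

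**The procedure.** Evaluate a level-0 node by reading its frame. To evaluate a level-$j$ node, first evaluate the first member of every group, all in parallel. Then use one more round to read every frame of each group whose first member is true.

This takes $j+1$ rounds and identifies every true group. At the root, it also reveals all symbols needed for $Y$, so the procedure never errs. Each nonempty round is one plan and one call.

Let $d_j$ be the expected fraction of a level-$j$ node's frames read during its evaluation. Then $d_0=1$ and $d_j\le d_{j-1}/L+q$. Consequently,

$$C_{\rm read}=d_{R-1}\le L^{-(R-1)}+2q\le2L^{-(R-1)}.$$

There are at most $R$ calls, and each scores a subset of the final evidence set. Therefore $C\le R\,C_{\rm read}\le2RL^{-(R-1)}$, which proves (4).

For fixed $R\ge2$, bounds (3) and (4) match up to a constant. For $R=1$, a single full call matches (3) up to a constant. □
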